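\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rin}{r_{\mathrm{in}}}
\newcommand{\rout}{r_{\mathrm{out}}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\pdet}{\operatorname{det}'}

\begin{document}

\title{A single shell theorem for the left eigenvalues of bi-invariant real quaternion random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quaternion $q$ is a left eigenvalue of an $N\times N$ real quaternion matrix $X$ if $X-q$ is singular. We find the limiting distribution of the left eigenvalues of $X=U\Sigma V$, where $U,V$ are independent Haar symplectic matrices. We assume that the singular value distribution converges to a law which is not a point mass, and that one of its positive moments and one of its negative moments stay bounded.

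The number of left eigenvalues is then of order $N^2$. Their counting measure, divided by $N^2$, converges in probability to a deterministic measure on a single spherical shell in $\mathbb{R}^4$, with density
\[
\frac{\big(F(r)(1-F(r))\big)^{3/2}}{2\pi^2r^4}\sqrt{\frac{rF'(r)}{2}},\qquad r=|q|,
\]
where $F$ is the radial distribution function of the single ring theorem. The result covers the induced spherical ensemble in each of its four scaling regimes. In particular, the spherical ensemble has asymptotically $N^2/12$ left eigenvalues, spread uniformly over the four-sphere.
\end{abstract}

\section{Introduction and main results}

Real quaternion matrices have been part of non-Hermitian random matrix theory since Ginibre \cite{Gin}. The eigenvalues that are usually studied are those of the $2N\times2N$ complex representation. They are the \emph{right} eigenvalues, the solutions of $Xv=v\lambda$, and they are determined only up to conjugation in $\HH$ (see \cite{BC} for their distribution as quaternions).

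The spherical ensemble suggests a second eigenvalue problem. For complex Gaussian matrices $A,B$, the points at which the pencil $B-qA$ is singular are uniformly distributed on the complex projective line, that is, on the two-sphere \cite{Kri}. For real matrices, about $\sqrt{\pi N/2}$ such points lie on the real projective line, again with uniform density \cite{EKS}. In the real quaternion case Mays \cite{May} studied the right eigenvalues, whose density on the two-sphere is depleted along a great circle. The projective line of this case, however, is the four-sphere, and to see all of it we must let $q$ be a quaternion. This leads to the \emph{left spectrum}
\[
\sigma_\ell(X):=\{q\in\HH:\ Xv=qv\text{ for some }v\neq0\}
\]
of the matrix $X=BA^{-1}$.

The left spectrum is not invariant under similarity, and even its cardinality is not determined by $N$; see the survey \cite{Zha}. Wood \cite{Woo} showed by a topological argument that it is never empty, and Huang and So \cite{HuSo} classified the case $N=2$. The recent numerical study \cite{Seb} finds matrices with more than $N$ isolated left eigenvalues, and regards them as non-generic.

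Mays and Ponsaing \cite{MP} extended the real quaternion spherical ensemble to the \emph{induced} ensemble, with matrix probability density function (pdf) proportional to
\begin{equation}\label{e:ind}
\frac{\det(XX^*)^{2L}}{\det(1+XX^*)^{2(n+N+L)}},\qquad L\geq0,\quad n\geq N.
\end{equation}
Its right eigenvalues fill an annulus; their behaviour near the real line was found later in \cite{BF}. It is suggested in \cite{MP} that this annulus is an instance of a universal law, related to the single ring theorem \cite{FZ,GKZ,RV}. Our goal is to establish such a universal law for the left spectrum, for general matrices $U\Sigma V$ with $U,V$ Haar distributed on the compact symplectic group $\Sp(N)$.

We first recall the limit in the single ring theorem, due to Haagerup and Larsen \cite{HL} and, for unbounded laws, to Haagerup and Schultz \cite{HS}. For a law $\mu$ of singular values put
\[
\rin:=\Big(\int\sigma^{-2}d\mu\Big)^{-1/2},\qquad \rout:=\Big(\int\sigma^{2}d\mu\Big)^{1/2},
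\]
allowing the values $0$ and $\infty$. For $\rin<r<\rout$ the radial distribution function $F(r)=F_\mu(r)$ is the unique solution $t\in(0,1)$ of
\begin{equation}\label{e:F}
\int\frac{r^2-\sigma^2}{tr^2+(1-t)\sigma^2}\,\mu(d\sigma)=0.
\end{equation}
If $\mu$ is not a point mass and $\mu(\{0\})=0$, then $F$ is smooth and increases from $0$ to $1$. We write $R=R_\mu$ for the corresponding quantile function.

\begin{theorem}[Single shell theorem]\label{t:main}
Let $\Sigma=\Sigma_N$ be deterministic positive diagonal matrices, and let $\mu_N$ be the empirical distribution of the diagonal entries. Assume that $\mu_N$ converges weakly to a law $\mu$ which is not a point mass, and that for some $\alpha\in(0,1]$
\begin{equation}\label{e:mom}
\sup_N\int(\sigma^\alpha+\sigma^{-\alpha})\,\mu_N(d\sigma)<\infty.
\end{equation}
Let $X=U\Sigma V$, with $U,V$ independent and Haar distributed on $\Sp(N)$. Then $\sigma_\ell(X)$ is almost surely finite for large $N$, and for every bounded measurable $\phi:\HH\to\mathbb{R}$
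\[
\E\,\Big|\frac1{N^2}\sum_{q\in\sigma_\ell(X)}\phi(q)-\int_\HH\phi(q)\varrho(q)\,dq\Big|\longrightarrow0 .
\]
Here $\varrho$ is integrable, vanishes outside the shell $\rin<|q|<\rout$, and inside it equals
\begin{equation}\label{e:rho}
\varrho(q)=\frac{\big(F(r)(1-F(r))\big)^{3/2}}{2\pi^2r^4}\sqrt{\frac{rF'(r)}{2}},\qquad r=|q|.
\end{equation}
\end{theorem}

Taking $\phi=1$ and substituting $t=F(r)$ gives
\begin{equation}\label{e:count}
\frac{\#\sigma_\ell(X)}{N^2}\longrightarrow\int_0^1\big(t(1-t)\big)^{3/2}\sqrt{\frac{R'(t)}{2R(t)}}\;dt .
\end{equation}
As in the single ring theorem, the support is connected however many gaps the support of $\mu$ has.

By conditioning, the theorem extends to random $\Sigma$ independent of $U,V$. If $\mu_N\to\mu$ in probability and the integrals in \eqref{e:mom} are tight, then the convergence holds in probability. This gives the following.

\begin{corollary}\label{c:ind}
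(i) Let $X$ have the pdf \eqref{e:ind}, with integers $L,n$ such that $L/N\to a$ and $(n-N)/N\to b$, where $a,b\in[0,\infty)$. Then the limit of Theorem \ref{t:main} holds in probability, with
\[
\varrho(q)=\frac{\sqrt{1+a+b}}{2\pi^2}\;\frac{\big[((1+b)r^2-a)(1+a-br^2)\big]^{3/2}}{r^3(1+r^2)^4},\qquad \frac{a}{1+b}<r^2<\frac{1+a}{b}.
\]
For $a=b=0$ this is the stereographic image of the uniform measure of mass $1/12$ on the four-sphere.

(ii) For fixed $M$, a product of $M$ independent copies of a matrix from Theorem \ref{t:main}, or from (i), has asymptotically $\sqrt M$ times as many left eigenvalues as one factor, in probability.
\end{corollary}

The proofs of the single ring theorem recover the eigenvalues as the Laplacian of $\log|\det(X-z)|$. We have no such identity for left eigenvalues, and no eigenvalue jpdf. We start instead from a Kac--Rice formula, in the tradition of \cite{EKS}, of work on degeneracies of parameter dependent matrices \cite{WA}, and of \cite{Fyo}. In Section \ref{s:finite} it expresses the mean density through the two null vectors of $X-q$. Their jpdf is found in Section \ref{s:jpdf}, where the main ingredient is an average over the symplectic group. An exact sum rule controls the edges of the shell, and the limiting mean density follows in Section \ref{s:lim}.

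To pass from the mean to a typical matrix we must show that distant parts of the left spectrum decorrelate. In Section \ref{s:corr} we show that changing the direction of $q$ acts on $X$ like a random walk on a large subgroup of $\Sp(N)$, and we estimate the effect by characters. This step is in the spirit of noise sensitivity \cite{BKS}.

\subsection{Some notational conventions}

We regard $\HH^N$ as a right vector space and write $M^*$ for the conjugate transpose. Singular values are ordered as $s_1(M)\leq s_2(M)\leq\cdots$. We write $|\det M|$ for their product, so that $|\det M|^2$ is the determinant of the complex representation, and we drop the bars when $M$ is positive. The product of the non-zero singular values is $\pdet M$. A real-linear map $J:\HH\to\HH$ is treated as a real $4\times4$ matrix. A standard Gaussian quaternion $g$ has density proportional to $e^{-2|g|^2}$, so $\E|g|^2=1$. The constants $c,C>0$ do not depend on the matrix size.

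The matrices of corank one form a manifold of real codimension four. If $Mv=0$ and $u^*M=0$ with unit vectors $u,v$, then the normal component of a variation $\dot M$ is $u^*\dot Mv$. We always give these null vectors independent uniform phases. We denote the delta function of this manifold by $\delta_0(M)$. For a smooth family $M(p)$, the measure $\delta_0(M(p))\,dp$ lives on the set where $M(p)$ has corank one and $\dot p\mapsto u^*\dot Mv$ is onto. There it is surface measure divided by the normal Jacobian of that map. By the coarea formula we may integrate over some of the variables first, provided the map is already onto in those variables almost everywhere.

\section{The eigenvalue density at finite $N$}\label{s:finite}

In this section $N\geq4$ and $\Sigma$ is invertible and not scalar. When $Y-1$ has corank one, with null vectors $u,v$, we put
\[
\epsilon:=|u^*v|,\qquad J(h):=u^*hv\quad(h\in\HH).
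\]
For $r>0$ we define a measure $m_r$ on such matrices $Y$ by
\[
m_r(f):=\E\big[f(X/r)\,\delta_0(X/r-1)\big].
\]

\begin{proposition}\label{p:KR}
Almost surely $\sigma_\ell(X)$ is finite, and at each of its points $q^{-1}X-1$ has corank one, $\epsilon<1$ and $\det J\neq0$. For measurable $\phi,f\geq0$,
\begin{equation}\label{e:KR}
\E\sum_{q\in\sigma_\ell(X)}\phi(q)f(q^{-1}X)=\int_\HH\phi(q)\;m_{|q|}\big(f\,|\det J|\big)\,\frac{dq}{|q|^4}.
\end{equation}
\end{proposition}

\begin{proof}
Fix $q\neq0$. The matrix $Y=q^{-1}X$ has the law of $X/|q|$, and we vary it by $Y\mapsto e^\xi Y$ with $\xi^*=-\xi$. Suppose that $Y-1$ has corank $d$, with orthonormal null frames $\mathcal U,\mathcal V$. The variations normal to the matrices of corank $d$ are $\mathcal U^*\xi\mathcal V$. A matrix $Z$ is orthogonal to all of them exactly when $\mathcal UZ\mathcal V^*$ is Hermitian. So they span at least $4d^2-d(2d-1)=d(2d+1)$ real dimensions, and for $d=1$ they span $\HH$ unless $\epsilon=1$.

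It follows that corank at least two is an event of codimension at least $10$. If $d=1$ and $\epsilon=1$, then $v$ is a singular vector of $X$ with singular value $|q|$. It ranges over a projective space of real dimension at most $4(N-2)$, and $Xv=qv$ imposes $4N-1$ conditions on $U$. This event has codimension at least $7$. Both events are semialgebraic and $q$ has four real components, so almost surely neither occurs for any $q$.

Away from these events the family is transversal. Under $q\mapsto q(1+h)$ the normal variation is $-J(h)$. By Sard's theorem all zeros are almost surely non-degenerate, and they are finite in number by compactness. Finally, \eqref{e:KR} is the coarea formula.
\end{proof}

The measure $m_r$ is invariant under conjugation by $\Sp(N)$. Hence, conditionally on $u^*v$,
\begin{equation}\label{e:uv}
u=v\,\overline{u^*v}+\sqrt{1-\epsilon^2}\;v',
\end{equation}
where $v,v'$ are two columns of a Haar matrix. For $h=i,j,k$, both $v^*hv$ and $v'^*hv$ are $O(N^{-1/2})$ in every $L^p$. Since $|J(1)|=\epsilon$, Hadamard's inequality gives
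\begin{equation}\label{e:had}
\E\big[(\det J)^2\mid\epsilon\big]\leq C\epsilon^2N^{-3}.
\end{equation}

Next we give the sum rule, which will replace an analysis of the edges of the shell.

\begin{proposition}\label{p:sum}
The function
\[
f_N(r):=\frac{3\pi^2\;m_r\big(\epsilon^2(3+\epsilon^2)\big)}{N(N+1)(2N+1)}
\]
is a probability density with respect to $dr/r$ on $(0,\infty)$. Under \eqref{e:mom}, its mass outside $[1/T,T]$ is at most $CT^{-\alpha}$.
\end{proposition}

\begin{proof}
Split $Y=X/r$ into blocks of sizes $1$ and $N-1$, and put
\[
z(r):=Y_{11}-Y_{12}(Y_{22}-1)^{-1}Y_{21}\in\HH .
\]
The block $X_{22}$ is itself bi-invariant, so by the count above $X_{22}-r$ is singular in codimension at least three. Thus $z$ is almost surely smooth on $(0,\infty)$. It tends to $0$ as $r\to\infty$, and $rz(r)\to1/(X^{-1})_{11}\neq0$ as $r\to0$. So $p(T):=\PP(|z(T)|<1)$ is the mean number of downcrossings minus upcrossings of the level $1$ by $|z|$ on $(0,T)$.

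The proof of Proposition \ref{p:KR} applies equally to the family $\mathrm{diag}(\bar\omega,1,\dots,1)X/r-1$, where $|\omega|=1$. This matrix is singular exactly when $z(r)=\omega$. Its normal variation is $\bar u_1\,d(\bar\omega z)\,v_1$, which also equals $-(\re h)\,u^*v-\bar u_1(\operatorname{Im}h)v_1$. Choosing the phases so that $u^*v=\epsilon$, we find that the Jacobian is
\[
\epsilon\,|u_1|^2|v_1|^2\re(u_1\bar v_1),
\]
and that it is positive exactly at the downcrossings.

Apart from the factor $\epsilon$, this is by \eqref{e:uv} a homogeneous sextic in two entries of a uniform unit vector of $\HH^N$. For standard normal vectors $\mathbf x,\mathbf y\in\mathbb{R}^4$ with correlation $\epsilon$, the Hermite expansion $|\mathbf x|^2\mathbf x=(|\mathbf x|^2-6)\mathbf x+6\mathbf x$ gives $\E[|\mathbf x|^2|\mathbf y|^2\,\mathbf x\cdot\mathbf y]=48\epsilon(3+\epsilon^2)$. We divide by $4N(4N+2)(4N+4)$ and multiply by the volume $2\pi^2$ of the unit quaternions. The result is $p(T)=\int_0^Tf_N(r)\,dr/r$, and $p(\infty)=1$.

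For the tails put $\Lambda(r):=N^{-1}\E\log|\det(r-X)|$. The quaternion $z(r)$ has a uniform phase, so $\E|1-z(r)|^{-1}\leq C$, and we may differentiate to get $r\Lambda'(r)=\E\re(1-z(r))^{-1}$. The average of $\re(1-z)^{-1}$ over the phase is $1-|z|^2/2$ for $|z|<1$, and $|z|^{-2}/2$ for $|z|>1$. Hence $p\leq2r\Lambda'$ and $1-p\leq2(1-r\Lambda')$. Weyl's inequality gives $\Lambda(T)\leq\int\log(T+\sigma)\,d\mu_N$, and so
\[
\int_0^Tp(r)\frac{dr}r\leq2\int\log\Big(1+\frac T\sigma\Big)d\mu_N,\qquad
\int_T^\infty(1-p(r))\frac{dr}r\leq2\int\log\Big(1+\frac\sigma T\Big)d\mu_N .
\]
The claim follows because $p$ is increasing and $\log(1+x)\leq x^\alpha/\alpha$.
\end{proof}

We also need to know that a little averaging turns $\delta_0$ into a function. Choose a pair of coordinates, and let $\Sp(1)^2$ act by left multiplication on the corresponding rows. For $0<\eta\leq2$ let $A_\eta\psi(Y)$ be the average of $\psi(gY)$ over those $g=(g_1,g_2)$ with $|g_1-1|,|g_2-1|\leq\eta$.

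\begin{proposition}\label{p:weg}
Uniformly in $r$ we have $m_r(\epsilon\leq1/2)\leq CN^4$. If $\psi(Y)=N^{-4}w(Y)\delta_0(Y-1)$ with $0\leq w\leq\mathbf 1_{\epsilon\leq1/2}$, then
\[
\E\big(A_\eta\psi(X/r)\big)^p\leq C\eta^{-4(p-1)},\qquad1\leq p\leq5/2.
\]
\end{proposition}

\begin{proof}
Take the coordinates to be $1,2$, and put $z_j=\bar u_jv_j$. The normal variation along $\Sp(1)^2$ is $\bar u_1\xi_1v_1+\bar u_2\xi_2v_2$, with $\xi_j$ imaginary. The $j$th term is a similarity of ratio $|z_j|$ onto $z_j^\perp$. So the normal Jacobian is
\[
\mathcal J=(|z_1|^2+|z_2|^2)\,|z_1||z_2|\sin\angle(z_1,z_2)\geq2|z_1|^2|z_2|^2\sin\angle(z_1,z_2).
\]
A $2\times2$ corner $Z$ of a Haar matrix has pdf proportional to $\det(1-Z^*Z)^{2N-7}$. By \eqref{e:uv}, $\mathcal J\neq0$ almost everywhere for $m_r$. Also, given $u^*v$ with $\epsilon\leq1/2$, the vector $\sqrt N(u_1,u_2,v_1,v_2)$ has density at most $Ce^{-c|\cdot|^2}$. Therefore
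\begin{equation}\label{e:negmom}
\E[\mathcal J^{-s}\mid\epsilon]\leq CN^{4s}\qquad(0\leq s\leq3/2,\ \epsilon\leq1/2).
\end{equation}

For fixed $Y$, the equation $|\det(gY-1)|^2=0$ has degree at most four in $g$. By Crofton's formula and Milnor's bound on the number of components of a real variety \cite{Mil}, the transversal part of its solution set has area at most $C\eta^2$ in a ball of radius $2\eta$. The averaging measure has density at most $C\eta^{-6}$. Hence $A_\eta(\mathcal J\delta_0)\leq C\eta^{-4}$ for every $Y$.

Taking expectations with $\eta=2$ gives $m_r(\mathcal J)\leq C$. By \eqref{e:negmom} and Jensen's inequality, $\E[\mathcal J\mid\epsilon]\geq cN^{-4}$ for $\epsilon\leq1/2$, which proves the first claim. H\"older's inequality gives
\[
(A_\eta\psi)^p\leq N^{-4p}\,(C\eta^{-4})^{p-1}A_\eta(w^p\mathcal J^{1-p}\delta_0),
\]
and the second claim follows from \eqref{e:negmom} and the first.
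\end{proof}

\section{Null vector jpdf}\label{s:jpdf}

Let $S$ be a deterministic $k\times k$ matrix, with $k\geq3$, and let $W$ be Haar distributed on $\Sp(k)$. Define
\[
m^S(f):=\E\big[f\,\delta_0(S-W)\big].
\]
We call the right and left null vectors $x$ and $y$, and put $\epsilon=|y^*Wx|=|y^*Sx|$. The measure lives on $\epsilon<1$. Since $X/r-1=U(\Sigma/r-U^*V^*)V$, the measures $m_r$ and $m^{\Sigma/r}$ give the same distribution to $\epsilon$ and to the singular values of the singular matrix.

\begin{proposition}\label{p:jpdf}
Write $M=S-W$. With $x,y$ uniform on the unit sphere of $\HH^k$,
\begin{align}
m^S(f)&=\frac1{\pi^2}\,\E_x\Big[\delta(|Sx|^2-1)\;\E\big[f\,(\pdet M)^4\mid Wx=Sx\big]\Big]\label{e:one}\\
&=\E_{x,y}\Big[\frac{\delta(|Sx|^2-1)\,\delta(|S^*y|^2-1)}{\pi^2(2k-1)(2k-2)(1-\epsilon^2)^{2k-3}}\;\E\big[f\,(\pdet M)^8\mid Wx=Sx,\ W^*y=S^*y\big]\Big].\label{e:two}
\end{align}
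\end{proposition}

\begin{proof}
The projective space $\HH P^{k-1}$ has volume $\mathsf v_k=\pi^{2k-2}/(2k-1)!$, and the unit sphere of $\HH^k$ has volume $2\pi^2\mathsf v_k$. Linearizing at the null vector shows that
\[
\delta_0(M)=\mathsf v_k\,\E_x\big[\delta(Mx)(\pdet M)^4\big].
\]
Since $Wx$ is uniform on the sphere, $\E\,\delta(Sx-Wx)=\delta(|Sx|^2-1)/(\pi^2\mathsf v_k)$. This gives \eqref{e:one}.

In the same way $1=\mathsf v_k\E_y[\delta(M^*y)(\pdet M)^4]$, where the delta function is now that of $x^\perp$. Given $Wx=Sx$, the component of $W^*y$ in $x^\perp$ is uniform on the sphere of radius $\sqrt{1-\epsilon^2}$. The component of $S^*y$ has squared length $|S^*y|^2-\epsilon^2$. So the mean of this delta function is
\[
\frac{\delta(|S^*y|^2-1)}{\pi^2\mathsf v_{k-1}(1-\epsilon^2)^{2k-3}},
\]
and \eqref{e:two} follows.
\end{proof}

The first formula shows that the second smallest singular value is rarely very small.

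\begin{proposition}\label{p:s2}
We have $m^S\big(\epsilon^4s_2(M)^{-4}\big)\leq Ck^4\,m^S(\epsilon^4)$.
\end{proposition}

\begin{proof}
Given $Wx=Sx$, let $M_1=S_1-W_1$ be the compression of $M$ to a map $x^\perp\to(Sx)^\perp$. Then $W_1$ is a Haar isometry, $|\det M_1|=\epsilon\pdet M$, and $s_2(M)\geq s_1(M_1)$. By \eqref{e:one} it suffices to show that
\begin{equation}\label{e:s2}
\E\big[|\det M_1|^4\|K\|^4\big]\leq Ck^4\,\E|\det M_1|^4,\qquad K:=M_1^{-1}W_1 .
\end{equation}
Fix a unit vector $e$, and replace $W_1$ by $W_1(1+e(\omega-1)e^*)$ with $\omega$ uniform in $\Sp(1)$. Taking the Schur complement onto $e$ gives $|\det M_1|=c_0|z-\omega|$ and $|e^*Ke|=|z-\omega|^{-1}$, where $c_0$ and $z$ do not depend on $\omega$. As $\E_\omega|z-\omega|^4\geq1$, we obtain
\[
\E\big[|\det M_1|^4|e^*Ke|^4\big]\leq\E|\det M_1|^4 .
\]
Now let $e$ be uniform. Diagonalizing the Hermitian and anti-Hermitian parts of $K$ separately shows that $\E_e|e^*Ke|^2\geq ck^{-2}\Tr K^*K$. With Jensen's inequality this gives \eqref{e:s2}.
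\end{proof}

We now let $k\to\infty$. Assume that the singular value distribution of $S=S_k$ converges to a law $\mu'$ on $[0,\infty)$ with
\begin{equation}\label{e:bulk}
\int\sigma^2d\mu'>1,\qquad\int\sigma^{-2}d\mu'>1.
\end{equation}
Put $Q_s:=s+(1-s)S^*S$. After subtraction of a constant, $k^{-1}\log\det Q_s$ converges with all derivatives, locally uniformly on $(0,1)$, to a strictly concave function. By \eqref{e:F} its maximum point $t_k$ tends to $t:=F_{\mu'}(1)\in(0,1)$.

Let $Q:=Q_{t_k}$ and $D:=(1-S^*S)Q^{-1}$. Then $\|D\|\leq C$, $\Tr D=0$, and
\[
Q^{-1}=1+(1-t_k)D,\qquad S^*SQ^{-1}=1-t_kD .
\]
Hence the following limits exist:
\begin{equation}\label{e:tau}
c_2:=\lim\frac{\Tr D^2}k>0,\qquad\tau:=\lim\frac{\Tr S^*SQ^{-2}}k=1-t(1-t)c_2\in(0,1).
\end{equation}
Let $g\in\HH^k$ be a standard Gaussian vector conditioned on $g^*Dg=0$. We write $\PP_x$ for the law of the unit vector $Q^{-1/2}g/|g|$, and define $\PP_y$ in the same way from $SS^*$.

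\begin{proposition}\label{p:asy}
(i) We have $|g|^2/k\to1$ in probability. The projection of $g$ onto a subspace of fixed dimension is asymptotically standard Gaussian, uniformly in the subspace. For $x$ outside a set of vanishing $\PP_x$-probability, the law of $\sqrt k\,y^*Sx$ under $\PP_y$ tends to that of $\sqrt\tau$ times a standard Gaussian quaternion.

(ii) For each $T$, on the set $k\epsilon^2\leq T$, the distribution of $(x,y)$ under $k^{-4}m^S$ differs by $o(1)$ in total variation from
\begin{equation}\label{e:asy}
\frac{8\,t^2(1-t)^2}{3\pi^2}\;(1-\tau)^2e^{2k\epsilon^2}\;\PP_x\otimes\PP_y .
\end{equation}
\end{proposition}

Note that the weight $(1-\tau)^2e^{2|z|^2}$ turns the law of a Gaussian quaternion $z$ of variance $\tau$ into that of one of variance $\tau/(1-\tau)$.

\begin{proof}
(i) By homogeneity $2|g|^2$ has the gamma law of shape $2k-1$. Next take an unconditioned Gaussian vector, and fix its projection $z$ onto the given subspace. Then $g^*Dg$ is an inhomogeneous quadratic form in the remaining variables, with mean $O(1+|z|^2)$ and variance $kc_2/2+o(k)+O(|z|^2)$. By interlacing, a positive proportion of its eigenvalues are bounded away from zero. So its characteristic function is at most $(1+c\xi^2)^{-ck}$ in modulus, for every $z$. By Fourier inversion its density at zero is at most $Ck^{-1/2}$, and is asymptotic to $(\pi kc_2)^{-1/2}$ for bounded $z$.

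Thus, after conditioning, the projection has a bounded density relative to the Gaussian law, and this density tends to one. Applying this to pairs of eigenvectors of $S^*S$, we can compute the first two moments of $k^{-1}g^*S^*SQ^{-2}g$, and we find
\begin{equation}\label{e:lln}
x^*S^*SQ^{-1}x\to\tau\quad\text{in $\PP_x$-probability}.
\end{equation}
The left side is the asymptotic variance of $\sqrt k\,y^*Sx$ given $x$. This proves (i).

(ii) We evaluate the factors of \eqref{e:two} in turn. For an unconditioned Gaussian vector $g$, the direction $x$ of $Q^{-1/2}g$ has density $(\det Q)^2(x^*Qx)^{-2k}$ on the sphere, and $1-|Sx|^2=g^*Dg/g^*Q^{-1}g$. Where this vanishes, $x^*Qx=1$ and $g^*Q^{-1}g=|g|^2$. Therefore
\begin{equation}\label{e:bos}
\E_x\big[f(x)\,\delta(|Sx|^2-1)\big]=(1+o(1))\sqrt{\frac k{\pi c_2}}\;(\det Q)^{-2}\int f\,d\PP_x,
\end{equation}
with $o(1)$ independent of $f$. The same holds for $y$.

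Now condition as in \eqref{e:two}. Complete $x$ to an orthonormal basis $x,x'$ of the span of $x,S^*y$, and $y$ to an orthonormal basis $y,y'$ of the span of $y,Sx$. Then $W=W_0+W'$, where $W_0$ is a fixed isometry between these two planes and $W'$ is a Haar isometry between their complements. Regard $M_0:=S-W_0$ as a map $x^\perp\to y^\perp$, and let $S'$ be the Schur complement of its entry $c_0:=y'^*M_0x'$. Then $\pdet M=|c_0||\det(S'-W')|$, and Proposition \ref{p:dual} gives
\begin{equation}\label{e:ferm}
\E\big[(\pdet M)^8\mid x,y\big]=\frac{\int_{[0,1]^4}\prod_iP(s_i)\,|\Delta(\mathbf s)|\,d\mathbf s}{\int_{[0,1]^4}\prod_is_i^{k-2}\,|\Delta(\mathbf s)|\,d\mathbf s},\qquad P(s):=|c_0|^2\det\big(s+(1-s)S'^*S'\big).
\end{equation}
To compare $P(s)$ with $\det Q_s$, put $\eta^2=s/(1-s)$ and
\[
H:=\begin{pmatrix}\eta&S\\S^*&-\eta\end{pmatrix},\qquad
H':=\begin{pmatrix}\eta(1-y'y'^*)&M_0\\M_0^*&-\eta(1-x'x'^*)\end{pmatrix}.
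\]
The vectors $(y,0)$ and $(0,x)$ are eigenvectors of $H'$ with eigenvalues $\pm\eta$. Eliminating $(y',0)$ and $(0,x')$ next, we find $|\det H'|=\eta^2|c_0|^2\det(\eta^2+S'^*S')$. Hence
\begin{equation}\label{e:ratio}
P(s)=\frac{\det Q_s}{s(1-s)}\;\big|\det\big(1-H^{-1}(H-H')\big)\big| .
\end{equation}
By continuity, \eqref{e:ferm} holds with this expression for $P$ when $c_0=0$ as well. The matrix $H-H'$ has rank at most four and norm at most $1+\eta$, and $\|H^{-1}\|\leq1/\eta$. So the last factor of \eqref{e:ratio} is bounded and equicontinuous on compact subsets of $(0,1)$, uniformly in $x,y,k$.

We evaluate it at $s=t_k$. Up to errors $O(\epsilon)$, the vectors $(Sx,0)$, $(0,x)$, $(0,S^*y)$, $(y,0)$ are orthonormal, and in this basis
\[
H-H'=\begin{pmatrix}\eta&1\\1&0\end{pmatrix}\oplus\begin{pmatrix}-\eta&1\\1&0\end{pmatrix}.
\]
The entries of $H^{-1}$ between the first two vectors and the last two are inner products of $y$ with bounded vectors depending on $x$. They tend to zero in probability by (i). On the first two vectors $H^{-1}$ has the matrix
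\[
\begin{pmatrix}\eta\gamma&\gamma\\\gamma&(\gamma-1)/\eta\end{pmatrix},\qquad\gamma:=x^*S^*S(\eta^2+S^*S)^{-1}x .
\]
This block contributes $1-(1+\eta^2)\gamma$ to the determinant, which tends to $1-\tau$ by \eqref{e:lln}. The other block does the same. So the last factor of \eqref{e:ratio} tends to $(1-\tau)^2$ in probability.

We can now apply Laplace's method to \eqref{e:ferm}. The ends of $[0,1]$ contribute an exponentially small proportion, because $P(s)\leq(1-s_0)^{-k}P(s_0)$ for $s\leq s_0$, with a similar bound near $1$. Two limiting forms of the Selberg integral \cite[Chapter 4]{For} are
\[
\int_{\mathbb{R}^4}e^{-|\mathbf s|^2/2}|\Delta(\mathbf s)|\,d\mathbf s=48\pi,\qquad\int_{\mathbb{R}_+^4}e^{-\sum s_i}|\Delta(\mathbf s)|\,d\mathbf s=\frac92 .
\]
Thus the denominator in \eqref{e:ferm} is asymptotic to $\frac92k^{-10}$, and
\[
\E\big[(\pdet M)^8\mid x,y\big]=\frac{32\pi}3\,\frac{k^5}{c_2^5}\,\frac{(1-\tau)^8}{t^4(1-t)^4}\,(\det Q)^4\,(1+o(1)),
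\]
where $o(1)$ is bounded and tends to zero in probability. We insert this and \eqref{e:bos} into \eqref{e:two}. The powers of $\det Q$ cancel, and $c_2=(1-\tau)/(t(1-t))$ gives \eqref{e:asy}.
\end{proof}

\section{Limiting densities}\label{s:lim}

\subsection{General singular values}

From now on we assume the hypotheses of Theorem \ref{t:main}. For $\rin<r<\rout$ the matrices $S=\Sigma/r$ satisfy \eqref{e:bulk}, with $t=F(r)$. Differentiating \eqref{e:F} gives $rF'=2\tau/c_2$. The mass and the variance that appear in Proposition \ref{p:asy} are therefore
\[
\mm(r):=\frac{8}{3\pi^2}F^2(1-F)^2,\qquad\kappa(r):=\frac\tau{1-\tau}=\frac{rF'}{2F(1-F)}.
\]
The reciprocal of $\kappa$ is familiar as the scaled eigenvector overlap of complex bi-invariant matrices \cite{BNST}.

By Proposition \ref{p:asy} and Fatou's lemma,
\[
\liminf_Nf_N(r)\geq\tfrac92\pi^2\,\mm\kappa=6F(1-F)\,rF'=:f(r).
\]
Put $f=0$ outside $(\rin,\rout)$. Then $\int f\,dr/r=1$, so this lower bound already accounts for all the mass in Proposition \ref{p:sum}. By Scheff\'e's lemma $f_N\to f$ in $L^1(dr/r)$. The tail bound, with the Cauchy--Schwarz inequality on dyadic intervals, then gives
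\begin{equation}\label{e:sqrt}
f_N^{1/2}\to f^{1/2}\quad\text{in }L^1(dr/r).
\end{equation}
It suffices to prove Theorem \ref{t:main} along a subsequence of any given subsequence. So we assume that $f_N(r)\to f(r)$ for almost every $r$, and we call $r\in(\rin,\rout)$ \emph{regular} if this holds.

For $\delta\in(0,1)$ let $P_0$ be the projection onto the coordinates $j>\delta N$, and put $J_0(h):=u^*P_0hv$.

\begin{proposition}\label{p:mean}
(i) For regular $r$, the distribution of $\sqrt N(J,J_0)$ under $N^{-4}m_r$ converges weakly to $\mm(r)$ times the law of a centred Gaussian pair $(G,G_\delta)$. The columns of $G$ are $\sqrt\kappa\,g_0,g_1,g_2,g_3$, with independent standard Gaussian quaternions $g_j$, and $G_\delta-G\to0$ in probability as $\delta\to0$.

(ii) The mean density $N^{-2}|q|^{-4}m_{|q|}(|\det J|)$ converges to $\varrho$ in $L^1(\HH)$.
\end{proposition}

\begin{proof}
(i) At a regular radius $N^{-4}m_r(N\epsilon^2)$ is bounded, so we may remove the restriction in Proposition \ref{p:asy}(ii). Hence the total mass tends to $\mm(r)$, and $\sqrt Nu^*v$ tends in law to $\sqrt\kappa g_0$. Now use \eqref{e:uv}. Given $v$, the vector $v'$ is uniform on the unit sphere of $v^\perp$. For $h,h'\in\{1,i,j,k\}$ we have $(hv)^*h'v\to\delta_{hh'}$ and $(hv)^*P_0h'v\to(1-\delta)\delta_{hh'}$ in probability. So the variables $\sqrt Nv'^*hv$ and $\sqrt Nv'^*P_0hv$ are jointly asymptotically Gaussian, independently of $u^*v$, and the claims follow from their covariances.

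(ii) By \eqref{e:had}, $N^2|\det J|$ has a bounded second moment under $N^{-4}m_r$ when $r$ is regular. The mean absolute determinant of a $4\times4$ matrix of standard real normals is $3$, so $\E|\det G|=3\sqrt\kappa/16$. Thus
\[
N^{-2}m_r(|\det J|)\to\tfrac3{16}\,\mm\sqrt\kappa=r^4\varrho .
\]
For every $r>0$ we split at $\epsilon=1/2$, and use \eqref{e:had}, Proposition \ref{p:weg} and the Cauchy--Schwarz inequality to get
\begin{equation}\label{e:dom}
N^{-2}m_r(|\det J|)\leq CN^{-7/2}m_r(\epsilon)\leq C\big(f_N(r)^{1/2}+N^{-1/2}f_N(r)\big).
\end{equation}
By \eqref{e:sqrt} the right side converges in $L^1(dr/r)$, to a limit that vanishes outside $(\rin,\rout)$. The generalized dominated convergence theorem completes the proof.
\end{proof}

\subsection{Products and the induced spherical ensemble}

Before completing the proof of Theorem \ref{t:main}, we deduce the corollary from it.

\begin{proof}[Proof of Corollary \ref{c:ind}]
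Consider bi-invariant matrices whose singular value distributions converge in probability, with the integrals \eqref{e:mom} tight for some $\alpha$. This class is closed under inversion, which replaces $R(t)$ by $1/R(1-t)$. It is closed under independent products, by asymptotic freeness and H\"older's inequality for Schatten norms, and the functions $R$ then multiply (see Appendix \ref{a:schur}). Part (ii) now follows from \eqref{e:count}, because $R'/R$ is multiplied by $M$.

By the construction in \cite[Appendix B]{MP}, the pdf \eqref{e:ind} is that of $X_1X_2^{-1}$, where $X_1,X_2$ are independent and bi-invariant. Their singular values are those of Gaussian matrices of sizes $(N+L)\times N$ and $n\times N$, with entries of variance $1/N$. The Marchenko--Pastur law gives $R_1(t)^2=a+t$ and $R_2(t)^2=b+t$.

To check the negative moment, delete $j-1$ columns from either Gaussian matrix. The trace of the inverse Gram matrix of the rest has mean at most $2N^2/j$. By interlacing $\E s_{2j-1}^{-2}\leq2N^2/j^2$, which suffices for $\alpha=1/2$. Hence $R(t)^2=(a+t)/(1+b-t)$, that is, $F(r)=((1+b)r^2-a)/(1+r^2)$. Substituting into \eqref{e:rho} gives (i).
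\end{proof}

\section{Eigenvalue correlations}\label{s:corr}

It remains to show that the left spectrum concentrates. We first weight the eigenvalues in a way that creates a large symmetry group. Fix $\delta\in(0,1)$ and a bounded continuous function $w_0\geq0$ of the singular values of a real $4\times4$ matrix. Put
\[
w:=(1-2\epsilon)_+\,w_0(\sqrt NJ_0),\qquad\psi(Y):=N^{-4}w(Y)\,\delta_0(Y-1),
\]
and define the random measure
\[
\xi(dq):=\psi(q^{-1}X)\frac{dq}{|q|^4},\qquad\text{that is,}\qquad\xi=\sum_{q\in\sigma_\ell(X)}\frac{w}{N^4|\det J|}\,\delta_q .
\]
Constants may now depend on $\delta$ and $w_0$. The reason for using $J_0$ is that $\psi$ is invariant under conjugation by every symplectic matrix that acts only on the coordinates $j\leq\delta N$.

\subsection{Averaging over one block}

Let $B$ be a set of $k$ of these coordinates, with $k/N\to\beta>0$. Let $\Sp(k)$ act on $B$, and put $\psi_B(Y):=\int_{\Sp(k)}\psi(gY)\,dg$.

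\begin{proposition}\label{p:block}
The variance of $\psi_B(X/r)$ is bounded uniformly in $r$, and tends to zero for regular $r$.
\end{proposition}

\begin{proof}
The function $\psi_B$ is an average of translates of $A_2\psi$, formed with a pair of coordinates in $B$. By Proposition \ref{p:weg} it is bounded in $L^{5/2}$. So it suffices to prove convergence in probability to a constant.

Write $Y=X/r$ in blocks, the second block being $B$, and put
\begin{equation}\label{e:S}
S:=Y_{22}-Y_{21}(Y_{11}-1)^{-1}Y_{12}.
\end{equation}
Then $gY-1$ is singular exactly when $S-W$ is, where $W=g^{-1}$. The null vectors are related by $v=|v_B|\,\mathcal Vx$ and $u=|u_B|\,g\,\mathcal Uy$. Here $u_B,v_B$ are the restrictions to $B$, and $\mathcal U,\mathcal V$ depend only on $Y$ and have the identity as their second block. Consequently
\[
\delta_0(S-W)=|u_B|^4|v_B|^4\,\delta_0(gY-1),\qquad|y^*Sx|=\frac{|u_B^*v_B|}{|u_B||v_B|},\qquad\sqrt NJ_0=\frac{|u_B||v_B|}\beta\,\hat J,
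\]
where $\hat J(h):=\beta\sqrt N\,y^*\mathcal U^*P_0h\mathcal Vx$.

By \eqref{e:uv} and Proposition \ref{p:mean}(i), under $N^{-4}m_r$ we have $\epsilon\to0$ and $|u_B|^2,|v_B|^2\to\beta$ in measure, while $\sqrt Nu_B^*v_B$ is tight. This has three consequences for the random measure $k^{-4}m^S$.
\begin{itemize}
\item[(a)] $\psi_B-k^{-4}m^S(w_0(\hat J))\to0$ in $L^1$.
\item[(b)] Under $\E\,k^{-4}m^S$, the distribution of $\hat J$ tends to $\mm(r)$ times the law of $G_\delta$.
\item[(c)] The expected mass of $\{k|y^*Sx|^2>T\}$ vanishes as $N\to\infty$ and then $T\to\infty$.
\end{itemize}
By Proposition \ref{p:schur}, the singular value distribution of $S$ converges in probability to a law which satisfies \eqref{e:bulk} and has $t=F(r)$. So Proposition \ref{p:asy} applies to $S$. Together with (c), it shows that the mass of $k^{-4}m^S$ tends to $\mm(r)$ in probability. By (b) this convergence also holds in $L^1$.

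Let $Z$ be a fixed real linear functional of $\hat J$. Given $Y$ and $x$, it is real-linear in $y$. By Proposition \ref{p:asy}(i), after normalization it is asymptotically jointly Gaussian with $\sqrt ky^*Sx$ under $\PP_y$. The weight in \eqref{e:asy} turns this centred Gaussian law into another. Hence there is a scale $\varsigma=\varsigma_N(Y,x)\geq0$ such that, for every real $z$,
\[
k^{-4}m^S(Z\leq z)-\mm(r)\int\PP(\varsigma\mathcal N\leq z\mid\varsigma)\,d\PP_x\longrightarrow0\quad\text{in }L^1,
\]
where $\mathcal N$ is an independent standard normal variable.

Take expectations and use (b). Any limit law of $\varsigma$ on $[0,\infty]$ makes $\varsigma\mathcal N$ a centred normal variable with a prescribed variance. Then $\varsigma$ is finite and $\E\varsigma^4=(\E\varsigma^2)^2$, so $\varsigma$ is constant. Thus the distribution of $Z$ under $k^{-4}m^S$ has a deterministic limit in probability. As $Z$ was arbitrary, characteristic functions show that the same is true of $\hat J$. Now (a) gives $\psi_B\to\mm(r)\E w_0(G_\delta)$ in probability.
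\end{proof}

\subsection{The two-point function}

Let $\theta\in[0,\pi]$ be the angle between $q$ and $q'$ in $\mathbb{R}^4$. Let $\phi\geq0$ be continuous, with compact support in the open shell.

\begin{proposition}\label{p:two}
We have
\[
\E\iint_{\sin\theta>N^{-11/6}}\phi(q)\phi(q')\,\xi(dq)\xi(dq')\leq\big(\E\,\xi(\phi)\big)^2+o(1).
\]
\end{proposition}

\begin{proof}
Fix an integer $l$. Among the coordinates $j\leq\delta N$ choose $d=\lfloor\delta N/4\rfloor$ pairs and $l$ blocks of size $k=\lfloor\delta N/(2l)\rfloor$, all disjoint. Let $\Gamma=(\Sp(1)^2)^d\times\Sp(k)^l$ be the corresponding block diagonal group. The constants $c,C$ below do not depend on $l$.

Put $\psi^\eta:=A_\eta\psi$, formed with the first pair, and define $\xi^\eta$ from it as before. Then $\E\xi^\eta=\E\xi$. Almost surely the left eigenvalues are non-degenerate and have $\mathcal J\neq0$. So, by the implicit function theorem, $\xi^\eta\to\xi$ weakly as $\eta\to0$ with $N$ fixed. By Fatou's lemma it is enough to bound the covariance of $\psi^\eta(q^{-1}X)$ and $\psi^\eta(q'^{-1}X)$ uniformly in $\eta$.

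Write $q=r\omega$, $q'=r'\omega'$ and $\zeta=\overline{\omega'}\omega$, so that $\re\zeta=\cos\theta$. The law of $X$ is bi-invariant, and $\psi^\eta$ is invariant under conjugation by $\Gamma$. Therefore
\[
\E\big[\psi^\eta(q^{-1}X)\,\psi^\eta(q'^{-1}X)\big]=\int_\Gamma\E\big[\psi^\eta(X/r)\,\psi^\eta(\gamma^{-1}\zeta\gamma X/r')\big]\,d\gamma .
\]
Decompose the centred function $\psi^\eta(X/r)-\E\psi^\eta(X/r)$ into its isotypic components $\psi_{r,\lambda}$ under left multiplication by $\Gamma$. The scalar matrix $\zeta$ is the product of an element $\zeta_\Gamma\in\Gamma$ and a matrix which commutes with $\Gamma$. The latter acts unitarily on each isotypic space. Averaging over the conjugacy class of $\zeta_\Gamma$ multiplies the component $\lambda$ by $\chi_\lambda(\theta)$, the character at $\zeta_\Gamma$ divided by the dimension. So the covariance is at most $(V_r(\theta)+V_{r'}(\theta))/2$, where
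\[
V_r(\theta):=\sum_\lambda|\chi_\lambda(\theta)|\,\|\psi_{r,\lambda}\|_2^2 .
\]
Here $\chi_\lambda$ is a product over the pairs and the blocks, which we treat separately.

\emph{The pairs.} The normalized characters of $\Sp(1)$ satisfy the elementary bound
\[
\Big|\frac{\sin(\ell+1)\theta}{(\ell+1)\sin\theta}\Big|\leq(1+\ell^2\sin^2\theta)^{-c},\qquad\ell=0,1,2,\dots
\]
Let $\ell_j$ be the larger of the two labels of $\lambda$ on the $j$th pair, and let $\chi'_\lambda$ be the product of the characters over all pairs. By the arithmetic--geometric mean inequality,
\[
|\chi'_\lambda(\theta)|\leq\frac1d\sum_{j=1}^d(1+\ell_j^2\sin^2\theta)^{-cd}\leq\frac Cd\sum_{j=1}^d(1+N\ell_j^2\sin^2\theta)^{-3}.
\]
For $T\geq1$, the operator $A_{c/T}$ of the $j$th pair multiplies each component with $\ell_j\leq T$ by at least $1/2$. It commutes with the contraction $A_\eta$, so Proposition \ref{p:weg} gives $\sum_{\ell_j\leq T}\|\psi_{r,\lambda}\|_2^2\leq CT^4$. Summing over dyadic $T$,
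\begin{equation}\label{e:pairs}
\sum_\lambda|\chi'_\lambda(\theta)|\,\|\psi_{r,\lambda}\|_2^2\leq C\big(1+(N\sin^2\theta)^{-2}\big).
\end{equation}

\emph{The blocks.} For $0<\theta<\pi$ there is an even number $l_0=l_0(\theta)$ such that every element of $\Sp(1)$ is a product of $l_0$ conjugates of $\zeta$. By diagonalization, every element of $\Sp(k)$ is a product of $l_0$ conjugates of the scalar matrix $\zeta$. Let $\Pi$ be a non-trivial irreducible representation of $\Sp(k)$. Its normalized character at $\zeta$ is real, say $\pm(1-e)$ with $0\leq e\leq1$. In the normalized Hilbert--Schmidt norm $\|\Pi(\zeta)\mp1\|^2=2e$, and so $\|\Pi(g)-1\|^2\leq2el_0^2$ for all $g$. The Haar average of the left side is $2$. Hence $e\geq l_0^{-2}$, whatever $k$ is.

The components which are trivial on a given block $B$ have total squared norm at most $\Var\psi_B(X/r)$. For the components which are trivial on no block we use the bound just proved and \eqref{e:pairs}. This gives
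\[
V_r(\theta)\leq\sum_B\Var\psi_B(X/r)+C\big(1-l_0(\theta)^{-2}\big)^l+C(N\sin^2\theta)^{-2}.
\]
We integrate against $\sin^2\theta\,d\theta\,dr$, over $\sin\theta>N^{-11/6}$ and a compact range of radii in $(\rin,\rout)$. The first term contributes $o(1)$ by Proposition \ref{p:block}, and the third contributes $O(N^{-1/6})$. The second does not depend on $N$, and its integral vanishes as $l\to\infty$. Since $\xi$ does not depend on $l$, the proof is complete.
\end{proof}

\subsection{Proof of the single shell theorem}

Proposition \ref{p:two} leaves out pairs of eigenvalues which lie almost on one line through the origin. To deal with them, call a left eigenvalue $q$ \emph{good} if, with $M=q^{-1}X-1$,
\[
s_1(J)\geq N^{-1/2}/\log N\qquad\text{and}\qquad s_2(M)\geq N^{-4/3}.
\]
Let $\xi'$ be the restriction of $\xi$ to the good eigenvalues.

Let $r$ be regular. By Proposition \ref{p:mean}(i), the first condition fails on a set of $m_r$-measure $o(N^4)$. Since $\epsilon\geq s_1(J)$, Proposition \ref{p:s2} shows that the set where only the second fails has measure at most
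\[
N^2\log^4N\cdot N^{-16/3}\cdot CN^4m_r(\epsilon^2)=O(N^{11/3}\log^4N).
\]
Proposition \ref{p:weg} allows us to use dominated convergence in $r$, and so $\E[\xi(\phi)-\xi'(\phi)]\to0$.

Good eigenvalues are separated. Indeed, suppose that $q(1+h)$ is another left eigenvalue. Then $M\tilde v=h\tilde v$ for a unit vector $\tilde v=v\gamma+z$, with $\gamma\in\HH$ and $z\perp v$. Taking norms gives $s_2(M)|z|\leq|h|$. Multiplying by $u^*$ gives $J(h)\gamma=-u^*hz$, so $s_1(J)|\gamma|\leq|z|$. As $|\gamma|+|z|\geq1$ and $s_1(J)\leq1$,
\[
|h|\geq\tfrac12s_1(J)s_2(M)\geq\tfrac12N^{-11/6}/\log N .
\]
For fixed $q$, the points $q'$ in the support of $\phi$ with $\sin\theta\leq N^{-11/6}$ lie in a tube of bounded length and radius $CN^{-11/6}$. By comparing volumes, it contains at most $CN^{11/6}\log^4N$ good eigenvalues. Each has $\xi$-mass at most $CN^{-2}\log^4N$. So the $\xi'$-mass of every such tube is $o(1)$, deterministically. With Proposition \ref{p:two} we obtain $\E[\xi'(\phi)^2]\leq(\E\xi'(\phi))^2+o(1)$, and therefore
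\begin{equation}\label{e:conc}
\E\,|\xi(\phi)-\E\xi(\phi)|\to0 .
\end{equation}

Finally take $w_0=\min(|\det|,T)$. By \eqref{e:KR}, Proposition \ref{p:mean}(i), and the bounds \eqref{e:had} and \eqref{e:dom},
\[
\limsup_N\E\Big|\frac1{N^2}\sum_q\phi(q)-\xi(\phi)\Big|\leq\int\phi(q)\,\mm(|q|)\;\E\big|\,|\det G|-\min(|\det G_\delta|,T)\big|\,\frac{dq}{|q|^4}.
\]
The right side vanishes as $\delta\to0$ and then $T\to\infty$. With \eqref{e:conc} and Proposition \ref{p:mean}(ii), this proves Theorem \ref{t:main} for continuous $\phi\geq0$ with compact support in the open shell. Since the mean density converges in $L^1(\HH)$, every bounded measurable $\phi$ follows by approximation in $L^1(\varrho\,dq)$. \hfill$\Box$

\section{Further work}

Our results describe the left spectrum on the macroscopic scale only. With $N^2$ points in four dimensions the typical spacing is $N^{-1/2}$. Proposition \ref{p:mean}(i) suggests that there is a universal point process on this scale, once the radial direction is rescaled by $\sqrt\kappa$. We have not proved this, nor found the size of the fluctuations of $\#\sigma_\ell(X)$.

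We have also excluded the case in which $\mu$ is a point mass, where the shell collapses to a three-sphere and we expect $o(N^2)$ left eigenvalues. Lastly, we expect the law of Corollary \ref{c:ind}(i) with $a=b=0$ to hold for pencils with independent non-Gaussian entries. Our proof uses bi-invariance throughout, so that extension will need other methods.

\appendix

\section{On averages over the symplectic group}\label{a:dual}

The next identity is a symplectic analogue of the unitary average of \cite{FK}; the need for averages of this kind was pointed out in \cite{MP}. Such dualities are known, see \cite{SS}. We include a short proof, by the coherent state method of Zirnbauer \cite{Zir}. We write $\Delta(\mathbf s)=\prod_{i<j}(s_j-s_i)$.

\begin{proposition}\label{p:dual}
For a $p\times p$ real quaternion matrix $A$, and $W$ Haar distributed on $\Sp(p)$,
\[
\E|\det(A-W)|^8=\frac{\int_{[0,1]^4}\prod_{i=1}^4\det\big(s_i+(1-s_i)A^*A\big)\,|\Delta(\mathbf s)|\,d\mathbf s}{\int_{[0,1]^4}\prod_{i=1}^4s_i^{\,p}\;|\Delta(\mathbf s)|\,d\mathbf s}.
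\]
\end{proposition}

\begin{proof}
We may take $A=\mathrm{diag}(a_1,\dots,a_p)$ with $a_j\geq0$. In the complex representation the left side is $\E\det(1+WA)^4$. This is the mean trace of $WA$ acting on the exterior algebra of $\mathbb{C}^{2p}\otimes\mathbb{C}^4$. It therefore equals the trace of $A$ composed with the projection onto the $\Sp(p)$-invariants.

By skew Howe duality \cite{How}, these invariants form an irreducible representation of a commuting group $\Sp(4)$, and they contain the vector $\Omega=1$. By Schur's lemma the trace is a constant multiple of $\int_{\Sp(4)}\langle g\Omega,Ag\Omega\rangle\,dg$. We use the Cartan decomposition relative to $\mathrm U(4)$, which commutes with $A$ and fixes $\Omega$ up to a phase. This reduces $g\Omega$ to
\[
\bigwedge_{i\leq4,\ j\leq p}\big(\cos\theta_i+\sin\theta_i\;e_{2j-1,i}\wedge e_{2j,i}\big),
\]
for which the integrand is $\prod_{i,j}(\cos^2\theta_i+a_j^2\sin^2\theta_i)$. The Jacobian is proportional to $\prod_i|\sin2\theta_i|\prod_{i<j}|\cos^2\theta_i-\cos^2\theta_j|$. We put $s_i=\cos^2\theta_i$, and fix the constant by taking $A=0$.
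\end{proof}

\section{On Schur complements of bi-invariant matrices}\label{a:schur}

We use the following results from free probability.
\begin{itemize}
\item Independent Haar symplectic matrices are asymptotically free Haar unitaries. They are also asymptotically free from independent bounded matrices with convergent joint moments \cite{CS}.
\item The operators $y$ affiliated with a finite von Neumann algebra for which $\log^+|y|$ is integrable form an algebra. On it the Fuglede--Kadison determinant $\mathcal D(y)=\exp\operatorname{tr}\log|y|$ is multiplicative, and it factorizes over block triangular operators \cite{HS}.
\item Suppose such a $y$ is $R$-diagonal, that is, distributed as a Haar unitary times an operator free from it, and let $\nu$ be the law of $|y|$. Then its Brown measure is rotation invariant, lives on $\rin\leq|z|\leq\rout$, and has radial distribution function $F_\nu$ (a unit step if $\nu$ is a point mass) \cite{HL,HS}. Thus
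\begin{equation}\label{e:FK}
\log\mathcal D(y-c)=\int_0^1\log\max(R_\nu(t),c)\,dt\qquad(c>0).
\end{equation}
\item If $\nu(\{0\})=0$, then $R_\nu(t)^{-2}$ is the $S$-transform of $y^*y$ at $t-1$ \cite{HL,HS}. Hence $R$ is multiplicative for products of free operators \cite{BV}.
\end{itemize}

\begin{proposition}\label{p:schur}
Assume the hypotheses of Theorem \ref{t:main}, with $\rin<r<\rout$ and $k/N\to\beta\in(0,1)$. The singular value distribution of the matrix $S$ in \eqref{e:S} converges in probability to a deterministic law $\mu'$ on $[0,\infty)$. It satisfies \eqref{e:bulk}, and $F_{\mu'}(1)=F_\mu(r)$.
\end{proposition}

\begin{proof}
Consider $Y=X/r$, the projection onto $B$, and an independent Haar element of $\Sp(k)$ extended by the identity. Their joint limit, understood through truncations of $\Sigma$, is a triple $(y,p,g)$. Here $y$ is $R$-diagonal and free from $p$, and $\operatorname{tr}p=\beta$. In the corner algebra of $p$, the element $g$ is a Haar unitary free from the corner of the algebra generated by $y$ and $p$. Moreover $(gy,p)$ has the same distribution as $(y,p)$, because this holds for the matrices. By \eqref{e:mom}, $\log^+|y|$ is integrable.

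The distribution of the block $y_{11}$ is rotation invariant, and so is its Brown measure. Hence $\mathcal D(y_{11}-1)\geq1$. So $y_{11}-1$ has trivial kernel, and
\[
s:=y_{22}-y_{21}(y_{11}-1)^{-1}y_{12}
\]
is well defined, with $\log^+|s|$ integrable. Truncate $\Sigma$ from above at $T$, and then the singular values of $Y_{11}-1$ from below at $1/T$. This changes $S$ by a matrix whose rank, divided by $N$, vanishes as $N\to\infty$ and then $T\to\infty$. The truncated expression is a uniform limit of polynomials in bounded matrices. It follows that the singular value distribution of $S$ converges to the law $\mu'$ of $|s|$.

To identify $F_{\mu'}(1)$, put $d_c:=1-p+cp$. Taking the Schur complement of $gy-d_c$ gives
\begin{equation}\label{e:B1}
\log\mathcal D(y-d_c)=(1-\beta)\log\mathcal D(y_{11}-1)+\beta\log\mathcal D(gs-c),
\end{equation}
where the determinants on the right are normalized in the corner algebras. On the other hand, $yd_c^{-1}$ is $R$-diagonal. The function $R$ of $d_c^{-1}$ takes values between $(1-\beta+\beta c^2)^{-1/2}$ and $(1-\beta+\beta c^{-2})^{1/2}$, and both are $c^{-\beta}(1+O((c-1)^2))$. By multiplicativity and \eqref{e:FK},
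\[
\log\mathcal D(y-d_c)=\int_0^1\log\max\big(R_\mu(t)/r,\;c^\beta\big)\,dt+O\big((c-1)^2\big).
\]
This is differentiable at $c=1$, with derivative $\beta F_\mu(r)$.

Now apply \eqref{e:FK} to the $R$-diagonal operator $gs$ in \eqref{e:B1}. We conclude that its Brown measure gives no mass to the unit circle, and mass $F_\mu(r)\in(0,1)$ to the unit disk. So its inner radius is less than $1$ and its outer radius is greater than $1$. This is \eqref{e:bulk}, and $F_{\mu'}(1)=F_\mu(r)$.
\end{proof}

\end{document}
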